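\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\title{Tight Bounds on Sparse Preconditioners for Condensed Finite Element
Systems on Tetrahedral Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\eref[1]{$(\ref{#1})$}
\newcommand\R{{\mathbb{R}}}
\newcommand\E{{\mathbb{E}}}
\newcommand\T{{\mathcal T}}
\newcommand\F{{\mathcal F}}
\newcommand\Sc{\mathop{\rm Sc}\nolimits}
\newcommand\tr{\mathop{\rm tr}\nolimits}
\newtheorem{assumption}{Assumption}

\begin{document}
\maketitle
\begin{abstract}
Boman, Hendrickson and Vavasis proved that the stiffness matrix of linear
finite elements of aspect ratio $\rho$ is within a factor $O(\rho^2)$ of a
diagonally dominant matrix, for every positive conductivity that is constant
on elements. We determine how much more storage can reduce this factor once
the matrix has been condensed onto $k$ arbitrary nodes. For tetrahedral
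meshes, with $\rho$ and $s$ above absolute constants, the best preconditioner
with $sk$ nonzeros has worst-case condition number
$\coth^2(\Theta(\log s)/\rho)$. In particular, accuracy $1+\epsilon$ takes
$\epsilon^{-\Theta(\rho)}$ nonzeros per retained node. The upper bound extends
to higher-order elements. The lower bound extends to arbitrary encodings in
$sk$ bits, for $k\ge10s$. For the uncondensed matrix, we show that
preconditioners made of one diagonally dominant solve and a transfer matrix
with $s$ nonzeros per row have worst-case condition number
$\Omega(\rho^2/\log^2(s\rho))$. The lower bounds are unconditional. They use
conductivities of high contrast, and the bound for encodings uses meshes of
size at least exponential in $s$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Much is known about approximating symmetric diagonally dominant matrices, and
one would like to use this knowledge for finite element discretizations of
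$\nabla\cdot(\theta\nabla u)=-f$. Boman, Hendrickson and Vavasis \cite{BHV}
provided the link. For linear elements of aspect ratio at most $\rho$, they
construct a diagonally dominant $\bar K$ whose condition number relative to
the stiffness matrix $K$ is at most $\rho^2$. The bound holds for meshes of
any size and for any jumps of $\theta$ between elements.

Their theorem also applies after \emph{condensation}, that is, after all but
$k$ nodes have been eliminated. A Schur complement of $\bar K$ is again a graph
Laplacian and can be sparsified \cite{BSS}. Hence the corresponding Schur
complement $S$ of $K$, which is generally dense, has a preconditioner with
$O(k)$ nonzeros and condition number $O(\rho^2)$. For a Laplacian one can do
much better: $O(k/\epsilon^2)$ nonzeros give condition number $1+\epsilon$. We
ask how much of this improvement is available for $S$.

Our main result is that for linear tetrahedra, with $\rho$ and $s$ above
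absolute constants, the best preconditioner for $S$ with $sk$ nonzeros has
condition number
\begin{equation}
\coth^2\left(\frac{\Theta(\log s)}{\rho}\right)
\label{law}
\end{equation}
in the worst case over meshes, conductivities and sets of retained nodes. When
$\log s\le\rho$, this is $\Theta(\rho^2/\log^2s)$. So the factor $\rho^2$ of
\cite{BHV} can be improved by the square of the logarithm of the storage, and
by no more. For $\epsilon\le1/2$, accuracy $1+\epsilon$ is always achievable
with a number of nonzeros linear in $k$, but the factor $\epsilon^{-2}$ for
Laplacians becomes $\epsilon^{-\Theta(\rho)}$.

Two further results show that the obstruction is not peculiar to sparse
matrices. First, the lower bound holds for every way of encoding a
preconditioner in $sk$ bits, if $k\ge10s$. The reason is that, when mesh size
and contrast are unrestricted, \emph{every} positive definite matrix of order
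$k$ and condition number at most a small multiple of $(\rho/\log k)^2$ is a
limit of condensed stiffness matrices. Second, for $K$ itself, no approximate
inverse $\Pi L^{-1}\Pi^T$ with $L$ diagonally dominant and with $s$ nonzeros
per row of $\Pi$ has worst-case condition number below order
$\rho^2/\log^2(s\rho)$. Here $L$ may be arbitrarily large and dense. These are
bounds on preconditioners, not on the time needed to solve a linear system.

The theorems are stated in Section~\ref{sec:main}. In
Section~\ref{sec:upper} we prove the upper bound by approximating $S$ with a
signed combination of Laplacians. In Section~\ref{sec:networks} we show that a
flat tetrahedron acts as a slightly lossy adder, through about $\rho$ layers of
which a signal can pass. Sections~\ref{sec:first} and~\ref{sec:second} build
hard matrices of order $k$ from $O(\log k)$ such layers.

Limits on diagonally dominant approximation have been studied before. Avron et
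al.\ \cite{ACST} find nearly optimal approximations of single element matrices
and observe that some elements have no good one. Such examples do not exclude
changes of basis, auxiliary unknowns, or preconditioners that are not
diagonally dominant. Avron and Toledo \cite{AT} sparsify finite element
matrices by sampling elements, but they retain all nodes. Sparse approximation
of Schur complements is well developed for diagonally dominant matrices and
their block versions \cite{KLPSS}. For condensed finite element matrices we
know of no earlier bound, uniform in mesh size and conductivity, that beats
the combination of \cite{BHV} and \cite{BSS} above. The lower bounds for
sketching Laplacians \cite{Andoni,CKST} give the factor $\epsilon^{-2}$ and
have no analogue of $\rho$.

Our constructions draw on several known ideas. Kyng and Zhang \cite{KZ} encode
linear equations by adder gadgets to prove conditional hardness for trusses.
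Camar-Eddine and Seppecher \cite{CS} use highly conducting fibers to create
nonlocal interactions in three dimensions. Our second example represents an
orthogonal matrix as a change of variables in Gaussian space, which is a
classical device. Its closest recent relatives are the shallow quantum
circuits for arbitrary unitaries in \cite{NSY,YZZ}; in particular, \cite{YZZ}
moves the action of a unitary from amplitudes to coordinates. We do not use
the theorems of these papers.

\section{Support theory and Schur complements}
\label{sec:support}
For symmetric positive definite (SPD) matrices $A,B$ of the same order, the
support number is $\sigma(A,B)=\max_{x\ne0}x^TAx/x^TBx$, and the condition
number is $\kappa(A,B)=\sigma(A,B)\sigma(B,A)$. We write
$\kappa(A)=\kappa(A,I)$. The quantity $\kappa(A,B)$ is unchanged when either
matrix is scaled or both are inverted. It does not increase on passing to
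corresponding principal submatrices, and
\begin{equation}
\kappa(A,M)\le\kappa(A,B)\,\kappa(B,M).
\label{triangle}
\end{equation}

Let $K$ be SPD and let $T$ be a set of $k$ indices. The \emph{condensed matrix}
or Schur complement $\Sc(K,T)$ is defined by
\[ x^T\Sc(K,T)x=\min\{u^TKu:\ u_T=x\}. \]
Its inverse is the principal submatrix $(K^{-1})_{TT}$.

A \emph{grounded Laplacian} is a symmetric matrix with nonpositive
off-diagonal entries and nonnegative row sums. Equivalently, it is the
Laplacian of a weighted graph with the row and column of one vertex, the
ground, deleted. It has the form $L=\sum_ec_eb_eb_e^T$, where $c_e>0$ and
$b_e$ is a coordinate vector or a difference of two. Schur complements of SPD
grounded Laplacians are SPD grounded Laplacians. We use two published results
about such matrices. Below, $\|\cdot\|$ is the Euclidean or spectral norm and
$|A|$ is the entrywise absolute value of $A$.

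\begin{theorem}[Batson, Spielman and Srivastava \cite{BSS}]
\label{thm:bss}
Let $L$ be an SPD grounded Laplacian of order $k$, and let $0<\eta\le1$. There
is a grounded Laplacian $\tilde L$ with $O(k/\eta^2)$ nonzeros such that
$L\preceq\tilde L\preceq(1+\eta)L$.
\end{theorem}

\begin{theorem}[Schild, Rao and Srivastava {\cite[Theorem 1.5]{SRS}}]
\label{thm:srs}
Let $L=\sum_ec_eb_eb_e^T$ be an SPD grounded Laplacian of order $n$. Its
transfer impedance matrix, with entries
$Y_{ee'}=\sqrt{c_ec_{e'}}\,b_e^TL^{-1}b_{e'}$, satisfies
$\|\,|Y|\,\|=O(\log^2(n+1))$.
\end{theorem}

Parallel edges are allowed in Theorem~\ref{thm:srs}, since splitting an edge
replaces $|Y|$ by $V|Y|V^T$ with $V^TV=I$. We also use, without comment, that
$\coth^2y=1+1/\sinh^2y\ge1/y^2$ and $\sinh ay\ge a\sinh y$ for $y>0$ and
$a\ge1$.

\section{Finite element matrices and assumptions}
\label{sec:fem}
The stiffness matrix $K$ is obtained by assembling $l\times l$ element matrices
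$K_t$, where $l\ge2$, and deleting the rows and columns of Dirichlet nodes. The
upper bound needs two assumptions.

\begin{assumption}
The matrix $K$ is positive definite.
\label{as:pd}
\end{assumption}

\begin{assumption}
Each $K_t$ is symmetric and annihilates the constant vector. Its other $l-1$
eigenvalues lie in an interval $[w_t,\chi w_t]$ with $w_t>0$.
\label{as:elt}
\end{assumption}

The weights $w_t$ are unrestricted. Assumption~\ref{as:elt} holds for all the
isoparametric elements covered by the main theorem of \cite{BHV}. That theorem
writes $K_t$ as a positive multiple of $A_0^TH_tA_0$, where $A_0$ is the
incidence matrix of a star and $H_t$ is a diagonal block of an SPD matrix $H$.
It bounds $\kappa(H)$ in terms of the degree, the quadrature rule, the mesh
quality and the variation of $\theta$ within elements. The nonzero eigenvalues
of $A_0^TA_0$ lie in $[1,l]$, so we may take $\chi=l\,\kappa(H)$.

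The lower bounds use only the simplest elements. For a tetrahedral mesh $\T$,
let $\phi_t$ be the affine map from the reference tetrahedron to element $t$.
The \emph{aspect ratio} is the quality measure of \cite{BHV},
\[ \kappa_1(\T)=\max_t\|\nabla\phi_t\|\,\|(\nabla\phi_t)^{-1}\|. \]
Let $\F(\rho)$ be the set of matrices of the form $\int\theta\|\nabla u\|^2$ in
the nodal basis, where
\begin{itemize}
\item the mesh is a conforming tetrahedral mesh of the unit cube with
$\kappa_1(\T)\le\rho$,
\item $\theta$ is a positive scalar that is constant on each element, and
\item $u$ is continuous, piecewise linear and zero on the boundary.
\end{itemize}
These matrices satisfy both assumptions with $l=4$ and $\chi=4\rho^2$.

\section{The trade-off between storage and condition number}
\label{sec:main}
The following statements hold for suitable positive absolute constants $c$,
$C$, $s_0$, $k_0$ and $\rho_0$. We begin with the upper bound.

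\begin{theorem}
\label{thm:upper}
Let $K$ satisfy Assumptions~$\ref{as:pd}$ and~$\ref{as:elt}$, let $T$ be any
set of $k$ nodes, and let $s\ge s_0$. There is an SPD matrix $M$ with at most
$sk$ nonzeros such that
\[ \kappa(\Sc(K,T),M)\le\coth^2\left(\frac{c\log s}{\sqrt{l\chi}}\right). \]
\end{theorem}

The first example has polynomial size. It shows that
Theorem~\ref{thm:upper} is sharp, and it also limits preconditioners for the
uncondensed matrix.

\begin{theorem}
\label{thm:first}
Let $\rho\ge\rho_0$, and let $k\ge16$ be a power of $4$. There are a matrix
$K\in\F(\rho)$, on a mesh with $O((k\log k)^3)$ elements, and a set $T$ of $k$
nodes with the following properties.
\begin{itemize}
\item[\rm(a)] Every SPD matrix $M$ with at most $k^{5/4}/2$ nonzeros satisfies
\[ \kappa(\Sc(K,T),M)\ge\coth^2(C(\log k)/\rho). \]
\item[\rm(b)] Suppose $s\ge1$ and $k\ge(Cs\rho^2)^{16}$. Let
$G=\Pi L^{-1}\Pi^T$ be SPD, where $L$ is an SPD diagonally dominant matrix of
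any order and $\Pi$ has at most $s$ nonzeros per row. Then
\[ \kappa(K,G^{-1})\ge\coth^2(C(\log k)/\rho). \]
\end{itemize}
\end{theorem}

With the least admissible $k$, part (b) gives
$\kappa(K,G^{-1})=\Omega(\rho^2/\log^2(s\rho))$. The choice $\Pi=I$,
$L=\bar K$ of \cite{BHV} achieves $\rho^2$, so it is optimal in this class up
to the logarithmic factor. The class includes diagonal scalings, graphs with
extra vertices such as support trees \cite{Gremban}, and sums
$\sum_i\Pi_iL_i^{-1}\Pi_i^T$, for which the row counts add. It need not include
multiplicative or polynomial combinations of solves.

\begin{corollary}
\label{cor:law}
Let $\kappa^*(\rho,s)$ be the supremum, over $K\in\F(\rho)$ and node sets $T$,
of the infimum of $\kappa(\Sc(K,T),M)$ over SPD matrices $M$ with at most
$s|T|$ nonzeros. For $\rho\ge\rho_0$ and $s\ge s_0$, the value of
$\kappa^*(\rho,s)$ is given by \eref{law}, with absolute implied constants.
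\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $\sqrt{l\chi}=4\rho$. Apply
Theorem~\ref{thm:first}(a) with $k$ the least power of $4$ that is at least
$(2s)^4$.
\end{proof}

For $\epsilon\le1/2$, the equation $\coth^2y=1+\epsilon$ has the solution
$y=\Theta(\log(1/\epsilon))$. This gives the count $s=\epsilon^{-\Theta(\rho)}$
in the introduction.

The second example removes all restrictions on the form of the preconditioner.
An encoding in $sk$ bits is, for our purposes, a list of at most $2^{sk}$
matrices.

\begin{theorem}
\label{thm:second}
Let $\rho\ge\rho_0$ and $k\ge2$. Let ${\mathcal S}$ be the set of all matrices
$\Sc(K,T)$ with $K\in\F(\rho)$ and $|T|=k$, with no bound on mesh size or
contrast.
\begin{itemize}
\item[\rm(a)] Every SPD matrix $B$ of order $k$ with
$\kappa(B)\le\coth^2(C(\log k)/\rho)$ is in the closure of ${\mathcal S}$.
\item[\rm(b)] Let $s\ge2$ be an integer with $k\ge10s$. For any list of at most
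$2^{sk}$ SPD matrices, some $S\in{\mathcal S}$ satisfies
$\kappa(S,M)\ge\coth^2(C(\log s)/\rho)$ for every $M$ on the list.
\item[\rm(c)] If $k\ge k_0$, then {\rm(a)} is false with $c$ in place of $C$.
\end{itemize}
\end{theorem}

\section{The sparse approximation}
\label{sec:upper}
In this section we prove Theorem~\ref{thm:upper}. We add multiples of a
Laplacian to $K$ until the sum is diagonally dominant, condense and sparsify
several such sums, and extrapolate back to $K$.

Let $L$ be assembled, in the same way as $K$, from the element matrices
$L_t=w_t(I-{\bf1}{\bf1}^T/l)$. Then $0\preceq L\preceq K$. For $z\ge1$ define
\[ K(z)=K+(z-1)L,\qquad S(z)=\Sc(K(z),T),\qquad S=S(1). \]
Since $K(z)\preceq zK$, we have $S(z)\preceq zS$. The entries of $K_t-L_t$ are
at most $\chi w_t$ in magnitude, and the off-diagonal entries of $zL_t$ equal
$-zw_t/l$. Hence $K(z)$ and $S(z)$ are SPD grounded Laplacians whenever
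$z\ge Z:=l\chi$.

The first lemma is a finite-dimensional form of the familiar pole expansion
for two-phase composites \cite{Bergman}. For $0\le r<\infty$ let
$\psi_r(z)=z(1+r)/(z+r)$, and let $\psi_\infty(z)=z$.

\begin{lemma}
\label{lem:poles}
There are finitely many $r_\nu\in[0,\infty]$ and $M_\nu\succeq0$ such that
$S(z)=\sum_\nu\psi_{r_\nu}(z)M_\nu$ for all $z\ge1$. In particular,
$\sum_\nu M_\nu=S$.
\end{lemma}
\begin{proof}
An invertible linear change of variables that fixes $u_T$ does not change any
Schur complement onto $T$. After such a change we may assume
\[ K=\begin{pmatrix}S&0\\0&I\end{pmatrix},\qquad
L=\begin{pmatrix}L_0&V\\V^T&{\rm diag}(\mu_\nu)\end{pmatrix}. \]
Let $v_\nu$ be the columns of $V$. Since $0\preceq L\preceq K$, we have
$\mu_\nu\in[0,1]$, and $v_\nu=0$ unless $0<\mu_\nu<1$. Summing only over the
latter indices,
\[ S(z)=S+(z-1)L_0-\sum_\nu\frac{(z-1)^2}{1+(z-1)\mu_\nu}v_\nu v_\nu^T. \]
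With $r=(1-\mu)/\mu$, one has
\[ -\frac{(z-1)^2}{1+(z-1)\mu}
=-\frac z\mu-\frac1{1-\mu}+\frac{\psi_r(z)}{\mu(1-\mu)}. \]
Therefore
\[ S(z)=z\Big(L_0-\sum_\nu\frac{v_\nu v_\nu^T}{\mu_\nu}\Big)
+\Big(S-L_0-\sum_\nu\frac{v_\nu v_\nu^T}{1-\mu_\nu}\Big)
+\sum_\nu\psi_{r_\nu}(z)\frac{v_\nu v_\nu^T}{\mu_\nu(1-\mu_\nu)}. \]
The two matrices in parentheses arise by minimizing the forms $L$ and $K-L$
over the eliminated variables, so they are positive semidefinite. Their
coefficients are $\psi_\infty(z)$ and $\psi_0(z)$.
\end{proof}

Extrapolation is now a scalar problem. We solve it with a Chebyshev--Markov
rational function; see \cite{BE} for background.

\begin{lemma}
\label{lem:extrap}
Let $m\ge1$ and $z_j=Z(1+j/m)^2$ for $j=1,\ldots,m$. There are real numbers
$c_1,\ldots,c_m$ and $\Delta\ge\cosh(m/\sqrt Z)$ such that
\[ \Big|\sum_jc_j\psi_r(z_j)-1\Big|\le\frac1\Delta
\quad\mbox{for all $r\in[0,\infty]$},\qquad
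\sum_j|c_j|z_j\le\frac{4(8e)^m}{\Delta}. \]
\end{lemma}
\begin{proof}
Let $b(w)=\prod_j(\sqrt{z_j}+w)/(\sqrt{z_j}-w)$. The function
$(b(w)+b(-w))/2$ is even, so it is a rational function $\varphi(r)$ of
$r=-w^2$. For $r\ge0$ the number $w$ is imaginary, so $|b(\pm w)|=1$ and
$|\varphi(r)|\le1$. Put $\Delta=\varphi(-1)=\cosh(\log b(1))$. The bound on
$\Delta$ follows from $\log b(1)\ge\sum_j2/\sqrt{z_j}\ge m/\sqrt Z$.

The poles of $\varphi$ are simple and lie at $r=-z_j$. The residues are
$2z_jb_j$, where
\[ b_j=\prod_{i\ne j}\frac{\sqrt{z_i}+\sqrt{z_j}}{\sqrt{z_i}-\sqrt{z_j}}
=\prod_{i\ne j}\frac{2m+i+j}{i-j}. \]
The function $(1-\varphi(r)/\Delta)/(1+r)$ has no pole at $-1$ and vanishes at
infinity. Its partial fraction expansion is therefore
\[ \frac{1-\varphi(r)/\Delta}{1+r}=\sum_j\frac{c_jz_j}{z_j+r},\qquad
c_j=\frac{2b_j}{\Delta(z_j-1)}. \]
Multiplying by $1+r$ gives the first inequality, with $r=\infty$ obtained as a
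limit. The second follows from $z_j/(z_j-1)\le2$ and
\[ \sum_j|b_j|\le\sum_j\frac{(4m)^{m-1}}{(j-1)!\,(m-j)!}
=\frac{(8m)^{m-1}}{(m-1)!}\le(8e)^m. \]
\end{proof}

The two lemmas give
\[ (1-1/\Delta)S\preceq\sum_jc_jS(z_j)\preceq(1+1/\Delta)S. \]
Apply Theorem~\ref{thm:bss} to each $S(z_j)$ with $\eta=(8e)^{-m}/4$, and
divide the resulting matrix by $1+\eta$ if $c_j<0$. This gives matrices
$\tilde S_j$ with
\[ 0\preceq c_j(\tilde S_j-S(z_j))\preceq\eta|c_j|S(z_j)
\preceq\eta|c_j|z_jS. \]
Hence $M=\sum_jc_j\tilde S_j$ satisfies
$(1-1/\Delta)S\preceq M\preceq(1+2/\Delta)S$. It is SPD, and
\[ \kappa(S,M)\le1+\frac3{\Delta-1}
\le1+\frac{3}{2\sinh^2(m/(2\sqrt Z))}
\le\coth^2\left(\frac m{3\sqrt Z}\right). \]
The number of nonzeros in $M$ is $O(m(8e)^{2m}k)$, which is at most
$e^{C'm}k$ for an absolute constant $C'$. Taking
$m=\lfloor(\log s)/C'\rfloor$ proves Theorem~\ref{thm:upper}.

\section{Networks of flat tetrahedra}
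\label{sec:networks}
This section contains the tools common to both examples. Fix
$0<\tau\le1/4$. A \emph{gate} is a quadratic form
\begin{equation}
Q_a(r;p,q)=(r-ap-q)^2+\tau^2(p^2+q^2),\qquad 1/2\le a\le3/2.
\label{gate}
\end{equation}
A \emph{network} is a finite sum of gates with positive weights, in which every
argument is $0$, a variable, or the negative of a variable. It is
\emph{unsigned} if no negatives occur. Its \emph{size} is the number of gates
plus the number of variables. Some variables are designated as
\emph{terminals}. Minimizing over the others leaves a quadratic form in the
terminals, whose matrix we call the \emph{response}. A positive multiple of
$Q_1(r;0,0)=r^2$ is called a \emph{shunt} on $r$.

\begin{lemma}
\label{lem:mesh}
There is an absolute constant $C_0\ge1$ with the following property. The
response of an unsigned network of size $N$ is a limit of matrices $\Sc(K,T)$
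with $K\in\F(C_0/\tau)$. The mesh and $T$ stay fixed in this limit, and the
mesh has $O(N^3)$ elements.
\end{lemma}
\begin{proof}
We work in the cube $[-4N-4,4N+4]^3$. Rescaling it to the unit cube multiplies
$K$ by a constant, which can be absorbed into $\theta$.

\emph{The mesh.} Divide the cube into unit cells, and write $[i,j,h]$ for the
cell with lowest corner $(i,j,h)$. Choose a diagonal of each square face. Join
the resulting triangles to the adjacent cell centers, so that each cell has
twelve tetrahedra of volume $1/12$. To gate number $g\ge1$ assign the square
with corners
\[ P_0=(4g,0,0),\quad P_1=P_0+(1,0,0),\quad P_2=P_0+(0,1,0),\quad
P_3=P_0+(1,1,0), \]
and use the diagonal $P_1P_2$ in this square. Now move $P_3$ to
$P_0+(a,1,\tau)$, where $a$ is the parameter of the gate.

In coordinates centered at a grid vertex, the face opposite that vertex in any
incident tetrahedron lies in a plane $\pm x_i\pm x_j=1$ with $i\ne j$. The
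displacement is $(a-1,0,\tau)$, and $|a-1|+\tau\le3/4$. The vertex therefore
stays on the inner side of all these planes. The mesh remains valid, and each
tetrahedron keeps at least a quarter of its volume. No tetrahedron has two
moved vertices.

Let $O$ be the center of $[4g,0,0]$. The segment $P_0P_3$ now crosses the
triangle $P_1P_2O$ at the interior point with barycentric coordinates
$(a-\tau,\,1-\tau,\,2\tau)/(1+a)$. We may therefore replace $P_0P_1P_2O$ and
$P_3P_1P_2O$ by the three tetrahedra around $P_0P_3$, without changing any
outer face. Their volumes are $(a-\tau)/12$, $(1-\tau)/12$ and $\tau/6$. The
last is the flat tetrahedron $P_0P_1P_2P_3$. Every element now has diameter
$O(1)$ and volume $\Omega(\tau)$. Since
$\|J\|\|J^{-1}\|\le\|J\|^3/|\det J|$ for a $3\times3$ matrix $J$, it follows
that $\kappa_1(\T)\le C_0/\tau$.

The linear function with values $0,p,q,r$ at $P_0,P_1,P_2,P_3$ has gradient
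$(p,q,(r-ap-q)/\tau)$. If the gate has weight $w$, give its flat tetrahedron
conductivity $6\tau w$. The energy of that function on the tetrahedron is then
exactly $wQ_a(r;p,q)$.

\emph{The wires.} The four cells $[4g\pm1,\pm1,0]$ each contain one of
$P_0,\ldots,P_3$. Call them \emph{pads}. Number the variables
$\nu=1,2,\ldots$, let $\nu=0$ stand for the constant $0$, and assign each pad
to the argument that belongs at its vertex. Wire $\nu$ consists of the
tetrahedra of the following cells:
\begin{itemize}
\item $[i,\pm3,2\nu]$ for $1\le i\le4N+1$, and $[1,j,2\nu]$ for $|j|\le3$;
\item for each pad $[i,j,0]$ assigned to $\nu$, the column $[i,j,h]$,
$0\le h\le2\nu$, and the cell $[i,2j,2\nu]$;
\item if $\nu=0$, all cells $[1,0,h]$ with $h<0$.
\end{itemize}
Each wire is connected, and only wire $0$ meets the boundary. Distinct pads
have distinct pairs $(i,j)$, with $i\ge3$ odd and $j=\pm1$. It follows that
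cells of different wires differ by at least $2$ in some index. Thus different
wires share no node. No wire contains a cell $[4g,0,0]$. Let $T$ consist of one
node from the wire of each terminal.

\emph{The limit.} Give the wires conductivity $\Lambda$, and give conductivity
$\delta$ to all elements other than wires and flat tetrahedra. Fix $u_T=x$. As
$\Lambda\to\infty$ with $\delta>0$ fixed, the minimum energy tends to the
minimum over functions that are constant on each wire. Such functions vanish on
wire $0$ and can take arbitrary values on the other wires. Their energy is the
value of the network plus $\delta$ times a fixed nonnegative form. As
$\delta\to0$, its minimum decreases to the response at $x$. Convergence for
every $x$ implies convergence of the matrices.
\end{proof}

From now on we take $\tau=C_0/\rho$, with $\rho_0\ge4C_0$.

Next we remove signs. As in Gremban's reduction \cite{Gremban}, each variable
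is represented by a difference of two. An extra gate at each terminal keeps the
number of terminals unchanged. Define the increasing function
\[ \Phi(y)=\tau^2+\frac{y+\tau^2/2}{1+y+\tau^2/2},\qquad y\ge0. \]

\begin{lemma}
\label{lem:signs}
If $Y$ is the response of a network of size $N$, then $\Phi(Y)$ is the response
of an unsigned network of size $O(N)$.
\end{lemma}
\begin{proof}
Replace each variable $v$ by two nonterminal variables $v^+,v^-$. Set
$(-v)^\pm=v^\mp$ and $0^\pm=0$. Replace each gate $Q_a(r;p,q)$ by
\[ 2Q_a(r^+;p^+,q^+)+2Q_a(r^-;p^-,q^-). \]
By the parallelogram law, the new network equals the old one evaluated at the
differences $o_v=v^+-v^-$, plus a nonnegative form in the sums $e_v=v^++v^-$.
For each old terminal $v$, introduce a new terminal $x_v$ and add
\[ Q_1(v^+;x_v,v^-)+\tau^2(v^+)^2
=(o_v-x_v)^2+\tau^2x_v^2+\tau^2(o_v^2+e_v^2)/2. \]
The minimum is attained with all $e_v=0$. Its value is
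\[ \min_o\big(\|o-x\|^2+\tau^2\|x\|^2+o^T(Y+\tau^2I/2)o\big)=x^T\Phi(Y)x. \]
\end{proof}

Both examples reduce to the following energy of vectors $\xi_0,\ldots,\xi_d$ in
a real inner product space, where $d\ge2$:
\begin{equation}
{\mathcal E}(\xi_0,\ldots,\xi_d)=\sum_{j=1}^d\|\xi_j-\xi_{j-1}\|^2
+\tau^2\sum_{j=1}^{d-1}\|\xi_j\|^2.
\label{ladder}
\end{equation}

\begin{lemma}
\label{lem:ladder}
For given $\xi_0$ and $\xi_d$, the minimum of \eref{ladder} is attained in their
span. It equals
\[ \lambda_+\|(\xi_0+\xi_d)/2\|^2+\lambda_-\|(\xi_0-\xi_d)/2\|^2, \]
where $0\le\lambda_+<\lambda_-$ depend only on $d$ and $\tau$. For any $A\ge0$,
the numbers $y_\pm=A\tau^2+\lambda_\pm$ satisfy
\begin{equation}
\Phi(y_-)/\Phi(y_+)\ge\coth^2((A+4)^2d\tau).
\label{gap}
\end{equation}
\end{lemma}
\begin{proof}
Write $\tau=2\sinh(\gamma/2)$, so that $\gamma\le\tau\le\sinh\gamma$. The
minimizer satisfies $\xi_{j-1}+\xi_{j+1}=2(\cosh\gamma)\xi_j$, and hence
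\[ \xi_j=\frac{\sinh((d-j)\gamma)\,\xi_0+\sinh(j\gamma)\,\xi_d}{\sinh d\gamma}. \]
Summation by parts gives the minimum as
\[ \langle\xi_0,\xi_0-\xi_1\rangle+\langle\xi_d,\xi_d-\xi_{d-1}\rangle
=\alpha(\|\xi_0\|^2+\|\xi_d\|^2)-2\beta\langle\xi_0,\xi_d\rangle, \]
where $\alpha=1-\sinh((d-1)\gamma)/\sinh d\gamma$ and
$\beta=\sinh\gamma/\sinh d\gamma$. Thus $\lambda_\pm=2(\alpha\mp\beta)$, and
$\lambda_--\lambda_+\ge4\tau/\sinh d\tau$.

Testing with a constant sequence gives $\lambda_+\le d\tau^2$. Testing with
zero interior terms gives $\lambda_-\le2$. Consequently
$\Phi(y_+)\le y_++2\tau^2\le(A+2)d\tau^2$, and $\Phi'\ge(A+4)^{-2}$ on
$[y_+,y_-]$. Therefore
\[ \frac{\Phi(y_-)}{\Phi(y_+)}-1\ge\frac1{(A+4)^3\,d\tau\sinh d\tau}
\ge\frac1{\sinh^2((A+4)^2d\tau)}. \]
\end{proof}

\section{The first example}
\label{sec:first}
In this section we prove Theorem~\ref{thm:first}. Let $k=4^h$, and regard
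$\R^k$ as a tensor product of $2h$ copies of $\R^2$. Let $H_j$ act as
$2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on the
$j$th factor. The Walsh--Hadamard matrix $F=H_1\cdots H_{2h}$ is symmetric and
orthogonal, has trace zero, and has entries $\pm k^{-1/2}$. For $z>0$ define
\[ B_z=F_++(\coth^2z)F_-,\qquad F_\pm=(I\pm F)/2. \]

\begin{lemma}
\label{lem:hadamard}
Let $z=C_1(\log k)/\rho$, where $C_1=108C_0$. Then $B_z$ is the response of an
unsigned network of size $O(k\log k)$.
\end{lemma}
\begin{proof}
We run the two halves of the fast Hadamard transform from the terminals and
join their outputs. The variables are vectors $v_j,v'_j\in\R^k$ for
$0\le j\le h$, with terminals $v_0=v'_0=x$. Every row and column of
$\sqrt2H_j$ has two nonzeros, each $\pm1$. So $k$ gates with $a=1$ give the form
\[ 2^{-j}\big(\|v_j-\sqrt2H_jv_{j-1}\|^2+2\tau^2\|v_{j-1}\|^2\big). \]
Take these forms for $j=1,\ldots,h$, and the same forms for the primed variables
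with $H_{h+j}$ in place of $H_j$. Using $k$ gates $Q_1(r;p,0)$ and $k$ shunts,
add
\[ 2^{-h}\big(\|v'_h-v_h\|^2+\tau^2\|v_h\|^2+\tau^2\|v'_h\|^2\big). \]
Put $d=2h+1$, and for $0\le j\le h$ substitute
\[ \xi_j=2^{-j/2}H_h\cdots H_{j+1}v_j,\qquad
\xi_{d-j}=2^{-j/2}H_{2h}\cdots H_{h+j+1}v'_j. \]
The network becomes $2\tau^2\|x\|^2+{\mathcal E}(\xi_0,\ldots,\xi_d)$. The
$H_j$ are commuting orthogonal involutions, so
$\|\xi_0\pm\xi_d\|=\|x\pm Fx\|$. By Lemma~\ref{lem:ladder} with $A=2$, the
response is $y_+F_++y_-F_-$.

Lemma~\ref{lem:signs} gives an unsigned network with response
$\Phi(y_+)F_++\Phi(y_-)F_-$. Since $d\le3\log k$, the ratio of the two
coefficients is at least $\coth^2z$ by \eref{gap}. Equal shunts on the terminals
reduce it to exactly $\coth^2z$. Scaling all weights then gives $B_z$.
\end{proof}

A sparse vector has nearly equal components in the two eigenspaces of $F$. For
this reason, a single sparse column already prevents a matrix from
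approximating $B_z$.

\begin{lemma}
\label{lem:sparse}
Let $z>0$ and $s/\sqrt k\le e^{-2z}/2$. If an SPD matrix $M$ has a column with
at most $s$ nonzeros, then $\kappa(B_z,M)\ge\coth^24z$.
\end{lemma}
\begin{proof}
Put $R=\coth^2z$, $\eta=s/\sqrt k$ and $b=(R+1-\eta(R-1))/2>0$. If $v$ has at
most $s$ nonzeros, then $|v^TFv|\le\|v\|_1^2/\sqrt k\le\eta\|v\|^2$. Hence
\[ v^TB_zv\ge b\|v\|^2,\qquad v^TB_z^{-1}v\ge(b/R)\|v\|^2. \]
Scale $M$ so that $B_z\preceq M\preceq\kappa B_z$, where
$\kappa=\kappa(B_z,M)$. Let $v=Me_i$ be the sparse column. Then $M_{ii}\ge b$,
and
\[ M_{ii}=v^TM^{-1}v\ge\frac{b\|v\|^2}{\kappa R}\ge\frac{bM_{ii}^2}{\kappa R}. \]
Thus $\kappa\ge b^2/R$, and so
\[ \sqrt\kappa\ge\frac{\cosh2z-\eta}{\sinh2z}
\ge1+\frac1{e^{4z}-1}\ge1+\frac2{e^{8z}-1}=\coth4z. \]
\end{proof}

The matrices in part (b) of the theorem are dense. We show instead that they
have small correlation with $F$.

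\begin{lemma}
\label{lem:aux}
Let $G=\Pi L^{-1}\Pi^T$ be SPD of order $k$, where $L$ is SPD and diagonally
dominant and $\Pi$ has at most $s$ nonzeros per row. Then
$|\tr(FG)|\le C_2sk^{7/8}\|G\|$ for an absolute constant $C_2$.
\end{lemma}
\begin{proof}
We may assume $s\le k$, since $|\tr(FG)|\le k\|G\|$. By continuity we may also
assume that $L$ is strictly diagonally dominant. Write $L=L_-+L_+$, where $L_+$
holds the positive off-diagonal entries. Following \cite{Gremban}, replace $L$
and $\Pi$ by
\[ \begin{pmatrix}L_-&-L_+\\-L_+&L_-\end{pmatrix}
\quad\mbox{and}\quad\frac1{\sqrt2}\begin{pmatrix}\Pi&-\Pi\end{pmatrix}. \]
The first matrix maps $(y,-y)$ to $(Ly,-Ly)$, so $G$ is unchanged. Next delete
the zero columns of $\Pi$ and condense $L$ onto the remaining indices. Again
$G$ is unchanged. Now $L$ is an SPD grounded Laplacian of order at most $2sk$,
and each row of $\Pi$ has at most $2s$ nonzeros.

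Let $\pi^T$ be a row of $\Pi$, with support $V$. Write
$\Sc(L,V)=\sum_ec_eb_eb_e^T$, using at most $s(2s+1)\le3s^2$ edges. Let
$f_e=c_eb_e^T\Sc(L,V)^{-1}\pi_V$ be the electrical flow with demand $\pi$.
Extend the $b_e$ by zeros, and put $r_e=b_e^TL^{-1}b_e$. Then
\[ \pi=\sum_ef_eb_e,\qquad\sum_ef_e^2/c_e=\pi^TL^{-1}\pi\le\|G\|,\qquad
r_e\le1/c_e. \]
The last inequality holds because $c_eb_eb_e^T\preceq\Sc(L,V)$ on $V$. So $\pi$
is a combination of the vectors $b_e/\sqrt{r_e}$, and the squares of the
coefficients sum to at most $\|G\|$.

Collect these vectors for all rows, with repetitions, as the columns of a matrix
$W$. Then $\Pi=JW^T$, where the rows of $J$ have disjoint supports, so
$\|\,|J|\,\|^2\le\|G\|$. Moreover $G=J\Gamma J^T$, where $\Gamma=W^TL^{-1}W$ has
unit diagonal and therefore trace at most $3s^2k$. For $t>0$ define
\[ \Gamma_t=\Gamma(I+t\Gamma)^{-1}=W^T(L+tWW^T)^{-1}W,\qquad
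G_t=J\Gamma_tJ^T. \]
The matrix $L+tWW^T$ is a grounded Laplacian, obtained by adding edges of
weights $t/r_e$. The matrix $t\Gamma_t$ is the principal submatrix of its
transfer impedance matrix on the added edges. By Theorem~\ref{thm:srs},
\begin{equation}
|\tr(FG_t)|\le k^{-1/2}\,{\bf1}^T|G_t|{\bf1}
=O\big(k^{1/2}t^{-1}\log^2k\big)\|G\|.
\label{local}
\end{equation}

It remains to bound $G-G_t$. For $\Lambda>0$, split the spectral decomposition
of $\Gamma$ as $\Gamma'+\Gamma''$, with the eigenvalues above $\Lambda$ in
$\Gamma''$. Then $0\preceq\Gamma-\Gamma_t\preceq t\Lambda\Gamma'+\Gamma''$. Both
$J\Gamma'J^T$ and $J\Gamma''J^T$ lie between $0$ and $G$, and the second has
rank at most $3s^2k/\Lambda$. Since $\|F\|=1$,
\begin{equation}
|\tr(F(G-G_t))|\le\tr(G-G_t)\le(t\Lambda+3s^2/\Lambda)k\|G\|.
\label{rest}
\end{equation}
Take $t=k^{-1/3}$ and $\Lambda=sk^{1/6}$. The sum of \eref{local} and
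\eref{rest} is $O((s+\log^2k)k^{5/6})\|G\|$, which proves the lemma.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:first}. Let
$z=C_1(\log k)/\rho$ and $\rho_0\ge32C_1$, so that $e^{-2z}\ge k^{-1/16}$. By
Lemmas~\ref{lem:mesh} and~\ref{lem:hadamard}, there are $K\in\F(\rho)$, on a
mesh of the stated size, and $T$ such that $S=\Sc(K,T)$ satisfies
\begin{equation}
\kappa(S,B_z)\le\coth^24z/\coth^25z.
\label{close}
\end{equation}

A matrix $M$ as in part (a) has a column with at most $k^{1/4}/2$ nonzeros.
Lemma~\ref{lem:sparse} applies, and with \eref{triangle} and \eref{close} it
gives $\kappa(S,M)\ge\coth^25z$.

For part (b), let $\kappa=\kappa(B_z^{-1},G_{TT})$. Scale $G$ so that
$B_z^{-1}\preceq G_{TT}\preceq\kappa B_z^{-1}$. Then $\|G_{TT}\|\le\kappa$.
Since $F_+$ and $F_-$ have rank $k/2$,
\[ \tr(FG_{TT})\ge(k/2)(1-\kappa\tanh^2z). \]
Lemma~\ref{lem:aux} applies to $G_{TT}$ and gives
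$1/\kappa\le\tanh^2z+2C_2sk^{-1/8}$. On the other hand, $z\ge1/\rho$ implies
$\tanh z\ge1/(2\rho)$, and $\tanh2z-\tanh z=\tanh z/\cosh2z$. Hence
\[ \tanh^22z-\tanh^2z\ge2e^{-2z}\tanh^2z\ge\frac{k^{-1/16}}{2\rho^2}. \]
If $k^{1/16}\ge4C_2s\rho^2$, we conclude that
$\kappa\ge\coth^22z\ge\coth^24z$. By \eref{triangle} and \eref{close},
\[ \kappa(K,G^{-1})=\kappa(K^{-1},G)\ge\kappa(S^{-1},G_{TT})\ge\coth^25z. \]
This proves Theorem~\ref{thm:first}.

\section{The second example}
\label{sec:second}
The matrix $B_z$ has a short description, so it cannot prove
Theorem~\ref{thm:second}. We must replace $F$ by an arbitrary symmetric
orthogonal matrix $U$ while keeping $O(\log k)$ layers. To do this we represent
$x\in\R^k$ by the random variable $x^Tg$, where $g$ is a standard Gaussian
vector. A binary tree of additions forms this variable. A second tree forms
$x^TUg$. Only the weights that join the two trees depend on $U$.

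The leaves of the trees require multiplication by arbitrary constants.

\begin{lemma}
\label{lem:mult}
For every real $t$ there is a network with two terminals $x,f$ whose response is
the form $(f-tx)^2+\mu(t)x^2$, where $0\le\mu(t)\le\tau^2(2+512t^4)$.
\end{lemma}
\begin{proof}
For $|t|\le1/2$ use $Q_{1+t}(f;x,-x)$, which has $\mu(t)=2\tau^2$. We show that
$\mu(t)\le512\tau^2t^4$ can be achieved for all $|t|>1/4$. This already holds
for $1/4<|t|\le1/2$.

Let $|t'|>1/2$, $\beta=1+2\tau^2$ and $t=\beta t'/2$. Then
$1/4<|t|\le9|t'|/16$, so by induction on $\lceil\log_{16/9}(2|t'|)\rceil$ we
have a network for $t$. Call its terminals $x,y$, add the gate $Q_1(f;y,y)$, and
make $y$ a nonterminal. Completing the square gives
\begin{eqnarray*}
\lefteqn{\min_y\big((y-tx)^2+\mu(t)x^2+(f-2y)^2+2\tau^2y^2\big)}\\
&&\qquad=\frac{(f-t'x)^2}{1+4/\beta}
+\Big(\mu(t)+\frac{2\tau^2t^2}\beta\Big)x^2.
\end{eqnarray*}
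Multiply all weights by $1+4/\beta\le5$. Since $2t^2\le32t^4$, we obtain
\[ \mu(t')\le5\cdot544\,\tau^2t^4\le2720(9/16)^4\tau^2(t')^4
\le512\tau^2(t')^4. \]
\end{proof}

Fix the absolute constant $A=2\big(2+512\,\E(|g_1|+1)^4\big)$, where $g_1$ is a
standard Gaussian variable.

\begin{lemma}
\label{lem:gauss}
Let $k=2^m$ with $m\ge1$, and let $U$ be a symmetric orthogonal matrix of order
$k$. Let $y_\pm$ be as in Lemma~$\ref{lem:ladder}$ with $d=2m+3$. Then
\[ Y_U=y_+(I+U)/2+y_-(I-U)/2 \]
is a limit of responses of networks.
\end{lemma}
\begin{proof}
Let $g$ be a standard Gaussian vector in $\R^k$. Then so is $g'=Ug$. Norms of
random variables are $L^2$ norms. For $\delta>0$, choose an odd measurable
rounding function $t\mapsto\hat t$ with finitely many values, such that
$\hat t\ne0$ for $t\ne0$, $|\hat t|\le|t|+1$, and
$\|\hat g_1-g_1\|\le\delta$. Let $V$ be its set of nonzero values. Round $g$ and
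$g'$ coordinatewise. Each of $\hat g$ and $\hat g'$ has independent symmetric
coordinates, which lie in $V$ almost surely. The rounding errors in each vector
are independent with mean zero, so for every $y\in\R^k$,
\begin{equation}
\|y^T\hat g-y^Tg\|\le\delta\|y\|,\qquad\|y^T\hat g'-y^Tg'\|\le\delta\|y\|.
\label{round}
\end{equation}

\emph{The variables.} The terminals are $x_1,\ldots,x_k$. For each $j=0,\ldots,m$,
partition $\{1,\ldots,k\}$ into consecutive blocks of size $2^j$. To each block
$I$ attach two unknown odd functions $f_I,f'_I:V^I\to\R$. An odd function is
represented by one variable for each pair $\pm\omega\in V^I$; its two values
there are that variable and its negative. We identify $f_I$ with the random
variable $f_I(\hat g_I)$ and $f'_I$ with $f'_I(\hat g'_I)$. Define
\[ \xi_0=x^T\hat g,\qquad\xi_{j+1}=\sum_{|I|=2^j}f_I,\qquad
\xi_{d-1-j}=\sum_{|I|=2^j}f'_I,\qquad\xi_d=x^T\hat g'. \]
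Odd functions of disjoint sets of coordinates of $\hat g$ are independent and
have mean zero. They are therefore orthogonal. The same holds for $\hat g'$.

\emph{The gates.} Every expectation below is a finite sum with nonnegative
weights, so it defines a network once terms of weight zero are dropped.

For each $i$ and each $t\in V$, connect $x_i$ to $f_{\{i\}}(t)$ by a separate
copy of the network of Lemma~\ref{lem:mult}, with weight $\Pr(\hat g_i=t)$.
After their internal variables are eliminated, these copies contribute
\[ \sum_i\|f_{\{i\}}-x_i\hat g_i\|^2+\bar\mu\|x\|^2
=\|\xi_1-\xi_0\|^2+\bar\mu\|x\|^2, \]
where $\bar\mu=\E\,\mu(\hat g_1)\le A\tau^2/2$.

For each block $I$ with halves $I_0,I_1$, include
$\E\,Q_1(f_I;f_{I_0},f_{I_1})$. The difference $f_I-f_{I_0}-f_{I_1}$ is an odd
function of $\hat g_I$. By orthogonality, the blocks of size $2^j$, for
$1\le j\le m$, together contribute
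\[ \|\xi_{j+1}-\xi_j\|^2+\tau^2\|\xi_j\|^2. \]
Include the same two kinds of terms for the primed functions.

Finally, for $I=\{1,\ldots,k\}$, use the joint distribution of $\hat g$ and
$\hat g'$ to include
\[ \E\,Q_1(f'_I;f_I,0)+\tau^2\,\E(f'_I)^2
=\|\xi_{m+2}-\xi_{m+1}\|^2+\tau^2\|\xi_{m+1}\|^2+\tau^2\|\xi_{m+2}\|^2, \]
and put shunts of weight $A\tau^2-2\bar\mu$ on the terminals. The total is
$A\tau^2\|x\|^2+{\mathcal E}(\xi_0,\ldots,\xi_d)$.

\emph{The response.} Fix $x$. Consider the minimum of ${\mathcal E}$ over all of
$L^2$ with the unrounded ends $x^Tg$ and $x^Tg'=(Ux)^Tg$. The map $y\mapsto y^Tg$
is an isometry, so by Lemma~\ref{lem:ladder} this minimum is
$x^TY_Ux-A\tau^2\|x\|^2$. The minimum over $L^2$ is continuous in the ends, and
the network minimizes over a subset of $L^2$. By \eref{round}, the response at
$x$ is therefore at least $x^TY_Ux-o(1)$ as $\delta\to0$.

Conversely, each term of the unrounded minimizer lies in the span of the ends.
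It is thus a linear function of $g$, and equally a linear function of $g'$. Write
the $j$th term as $a_j^Tg$ for $j\le m+1$ and as $a_j^Tg'$ for $j\ge m+2$. The
vectors $a_j$ do not depend on $\delta$. The rounded terms $a_j^T\hat g$ and
$a_j^T\hat g'$ are admissible in the network, because they are sums of odd
functions of single coordinates. By \eref{round}, they give the value
$x^TY_Ux+o(1)$.
\end{proof}

We now prove the three parts of Theorem~\ref{thm:second}. Call an SPD matrix
\emph{attainable} if it is a limit of responses of unsigned networks. The
identity is attainable. Positive multiples, direct sums and Schur complements of
attainable matrices are attainable. By Lemma~\ref{lem:mesh}, every attainable
matrix of order $k$ is in the closure of ${\mathcal S}$.

\emph{Part\/} (a). First let $k=2^m$. Any symmetric $Y$ with spectrum in
$[y_+,y_-]$ is a convex combination of matrices $Y_U$. To see this, diagonalize
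$Y$ and write its vector of eigenvalues as a convex combination of the vertices
of $[y_+,y_-]^k$. The responses of networks that share only their terminals add,
so $Y$ is a limit of responses. By Lemma~\ref{lem:signs}, $\Phi(Y)$ is
attainable. Thus every symmetric matrix with spectrum in
$[\Phi(y_+),\Phi(y_-)]$ is attainable. By scaling and \eref{gap}, so is every SPD
matrix $B$ with
\[ \kappa(B)\le\coth^2\big((A+4)^2(2m+3)C_0/\rho\big). \]
For general $k$, pad $B$ with $\lambda_{\min}(B)I$ to the next power of two and
then take a Schur complement. We conclude that every SPD matrix $B$ of order
$k\ge2$ with $\kappa(B)\le\coth^2(C_3(\log k)/\rho)$ is attainable, for an
absolute constant $C_3$.

\emph{Part\/} (b). Put $h=5s$, $z=C_3\log(2h)/\rho$ and $R=\coth^2z$. Among the
$h\times h$ matrices of norm at most $1$, choose a maximal set ${\mathcal X}$
with pairwise distances at least $1/2$. The balls of radius $1/2$ about its
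members cover the unit ball, so $|{\mathcal X}|\ge2^{h^2}$ by comparison of
volumes. For $X\in{\mathcal X}$, let $P_X$ be the orthogonal projector onto
$\{(x,Xx):x\in\R^h\}$. The matrix $B^X=P_X+R(I-P_X)$ is attainable by part (a).

Let $X\ne X'$. Choose a unit vector $x$ with $\|(X-X')x\|\ge1/2$, and let
$v=(x,Xx)$. For every $y$,
\[ 1/2\le\|Xx-X'y\|+\|x-y\|\le\sqrt2\,\|v-(y,X'y)\|. \]
Hence $\|(I-P_{X'})v\|^2\ge1/8\ge\|v\|^2/16$, which gives
$\sigma(B^{X'},B^X)\ge1+(R-1)/16$. By symmetry,
\begin{equation}
\kappa(B^X,B^{X'})\ge(1+(R-1)/16)^2>\coth^45z.
\label{separated}
\end{equation}

Form all direct sums of $\lfloor k/(2h)\rfloor\ge k/(4h)$ such matrices, padded
with an identity block to order $k$. There are at least $2^{hk/4}>2^{sk}$ of
them. All are attainable. Any two differ in some block, so they too satisfy
\eref{separated}. By \eref{triangle}, a matrix on the list can be within
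condition number $\coth^25z$ of at most one of them. Therefore one direct sum $B$
has $\kappa(B,M)>\coth^25z$ for every listed $M$. The list is finite, so the same
holds for any $S\in{\mathcal S}$ close enough to $B$. Since
$z=O((\log s)/\rho)$, this proves (b).

\emph{Part\/} (c). Let $k'$ be the largest power of $4$ not exceeding $k$, and let
$s=(k')^{1/4}/2$. For large $k_0$ we have $s\ge s_0$ and
$\log s\ge(\log k)/8$. Let $z=c'(\log k)/\rho$, and let $B_z$ be the matrix of
Section~\ref{sec:first} of order $k'$. If $c'$ is a small enough absolute
constant, Lemma~\ref{lem:sparse} applies with these $k'$, $s$ and $z$.

Suppose the direct sum of $B_z$ and an identity block, which has condition
number $\coth^2z$, were in the closure of ${\mathcal S}$. Condensing further
shows that $B_z$ is a limit of Schur complements of matrices in $\F(\rho)$.
Theorem~\ref{thm:upper}, Lemma~\ref{lem:sparse} and \eref{triangle} then give
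$\coth^24z\le\coth^2(c(\log s)/(4\rho))$, where $c$ is the constant of
Theorem~\ref{thm:upper}. This is false when $c'<c/128$. Renaming $c'$ as $c$
completes the proof of Theorem~\ref{thm:second}.

\section{Open questions}
Our lower bounds use two freedoms that the theorem of \cite{BHV} allows: a third
dimension, in which wires can avoid one another, and arbitrary jumps in
conductivity. Theorem~\ref{thm:upper} applies to planar meshes and to
$\theta\equiv1$, but we have not shown that it is sharp in either case. It is
possible that storage polynomial in $\rho$ per retained node suffices there.

The bound of \cite{BHV} also grows with the variation of $\theta$ inside an
element. For quadratic elements on well-shaped meshes,
Theorem~\ref{thm:upper} gives a fixed accuracy with storage exponential in the
square root of that variation. We do not have a matching example.

For the uncondensed matrix, a factor $\log^2(s\rho)$ separates
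Theorem~\ref{thm:first}(b) from the bound $\rho^2$. The preconditioner of
Section~\ref{sec:upper} gains a factor $\log^2s$ by combining Laplacians with
coefficients of both signs, and we have given no fast way to invert it. It would
be useful to know whether a preconditioner $\Pi L^{-1}\Pi^T$ can make the same
gain.

\end{document}
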